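\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{microtype}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\aff}{aff}

\title{For Box-TDI Polyhedra, Parity Is the Only Asymptotic Obstruction to Equitable Subpartitionability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-2em}

\begin{abstract}
Equitable subpartitionability (ESP) implies box-total dual integrality, and Lancini and Pisanu showed that the converse fails. We characterize this failure in the asymptotic regime. Call a system asymptotically ESP if, for every collection of rows and all large $k$, $k$ copies of the collection can be equitably subpartitioned into $2k$ parts. We prove that a feasible TDI system with an integer matrix has this property if and only if its polyhedron is box-TDI and no normal cone has a \emph{parity cone} as a minor. Parity cones are generated by sets of odd size, have $\pm1$ facet normals, and contain $(1,\dots,1,2)$. Up to dimension seven there are exactly two of them: the known example and a new, nonsimplicial one. We also prove that recognizing the corresponding property of cones given by generators is co-NP-complete, which is the asymptotic form of a conjecture of Lancini and Pisanu. The case $k=1$ remains open.
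\end{abstract}

\section{Introduction}

This paper is about the gap between two generalizations of total unimodularity: box-total dual integrality, which is defined by linear programming duality, and equitable subpartitionability, which is combinatorial.

A rational system $Ax\le b$, $x\ge0$ is \emph{totally dual integral} (TDI) if every integer objective with a finite maximum has an integer optimal dual solution. It is \emph{box-TDI} if it stays TDI after arbitrary rational bounds are imposed on the variables, and a polyhedron is box-TDI if some box-TDI system describes it. See Schrijver~\cite{Schrijver} and the survey~\cite{LPsurvey} for background.

\emph{Equitable subpartitionability} (ESP) asks that every collection of rows can be replaced, at no extra cost, by two collections that share its row sum almost equally. The notion is due to Ding and Zang~\cite{DZ}. It implies box-TDIness for integer matrices~\cite{DTZ}, and it has been a main tool in the study of box-Mengerian hypergraphs~\cite{CCZ} and box-perfect graphs~\cite{DZZ}.

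Lancini and Pisanu~\cite{LP} proved that a full-dimensional polyhedron in the nonnegative orthant has an ESP description exactly when its vertex normal cones are \emph{balanced}: each integer vector of the cone is a sum of two integer vectors of the cone whose entries differ by at most one. They found a four-dimensional cone $\Gamma_4$ that is box-TDI and not balanced, and gave a rule that builds counterexamples from simplicial cones. They also conjectured that recognizing balanced cones is co-NP-complete. The revised version of their paper proves co-NP-completeness for one family of systems, with $\Pi_2^p$ as the general upper bound. This leaves open what, in general, prevents a box-TDI polyhedron from being ESP. The structure theory of totally equimodular matrices~\cite{CGV,CV} describes the simplicial box-TDI cones, but does not cover the others.

In this work we answer the asymptotic form of this question. We take $k$ copies of a collection and ask for an equitable subpartition into $2k$ parts, so that ESP is the case $k=1$. For feasible TDI systems with an integer matrix, we prove that the following are equivalent:
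\begin{itemize}[nosep]
\item every collection can be subpartitioned for all large $k$;
\item every collection can be subpartitioned for some odd $k$;
\item the polyhedron is box-TDI and none of its normal cones has a parity cone as a minor.
\end{itemize}
A parity cone fails for the same reason as $\Gamma_4$: an even number of odd sets cannot cover an odd ground set an odd number of times. So every asymptotic failure in a box-TDI polyhedron, however large the collection, reduces to this count for the single vector $(1,\dots,1,2)$.

We then show that there are exactly two parity cones of dimension at most seven. The second one is new. It is not simplicial and all its proper minors are balanced, so simplicial cones do not account for all counterexamples. Finally, we show that deciding whether a cone given by generators is asymptotically balanced is co-NP-complete. We do not settle the case $k=1$ of the characterization or of the conjecture, and we do not list the parity cones of dimension eight or more.

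\paragraph{Outline.}
Section~\ref{sec:prelim} collects definitions and known results. Section~\ref{sec:cones} states the characterization and reduces it to one proposition, which is proved in Section~\ref{sec:obstructions}. Section~\ref{sec:new} presents the new counterexample and the classification in small dimension. Section~\ref{sec:complexity} treats recognition.

\section{Preliminaries}\label{sec:prelim}

All polyhedra and cones are rational. We write $[n]=\{1,\dots,n\}$, $e_i$ for a unit vector, and $\one$ for the all-ones vector. For a polyhedron $Q$, $\lin Q$ is the linear space parallel to $\aff Q$. A \emph{sign vector} has all entries equal to $\pm1$. An integer vector is \emph{even} or \emph{odd} according to the sum of its entries. If $f$ is a sign vector and $y$ is integer, then $f^\top y$ has the parity of $y$.

Let $Ax\le b$, $x\ge0$ be a system with $A$ integer. A \emph{collection} $\Lambda$ is a finite multiset of rows of $A$. Its row sum is $d_\Lambda$, and the sum of its right-hand sides is $b(\Lambda)$. A \emph{$k$-fold equitable subpartition} of $\Lambda$ consists of collections $\Lambda_1,\dots,\Lambda_{2k}$ with
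\begin{align}
b(\Lambda_1)+\dots+b(\Lambda_{2k})&\le k\,b(\Lambda),\tag{E1}\label{E1}\\
d_{\Lambda_1}+\dots+d_{\Lambda_{2k}}&\ge k\,d_\Lambda,\tag{E2}\label{E2}\\
d_{\Lambda_j}&\ge\lfloor d_\Lambda/2\rfloor\qquad\text{for all }j\in[2k].\tag{E3}\label{E3}
\end{align}
The system is \emph{ESP} if every collection has one for $k=1$, and \emph{asymptotically ESP} if every collection has one for all sufficiently large $k$. Repeating a subpartition shows that ESP systems are asymptotically ESP.

The \emph{normal cone} $N_P(v)$ of a polyhedron $P$ at $v\in P$ consists of the objectives that $v$ maximizes over $P$. An \emph{integer box} is a set $\{x:\ell\le x\le u\}$ with $\ell,u$ integer, and it is a \emph{unit box} if $u-\ell\le\one$. A cone is \emph{box-integer} if its intersection with every integer box is an integer polytope.

A linear space $L\subseteq\R^n$ is \emph{regular} if it is the row space of a totally unimodular (TU) matrix. We use the following standard facts; see~\cite{Tutte} and~\cite[Chapter~19]{Schrijver}. A space is regular if and only if each of its nonzero vectors of minimal support is a multiple of a $\{0,\pm1\}$ vector. The row space of a matrix of full row rank is regular if and only if all nonzero maximal minors have the same absolute value. Regularity is preserved by orthogonal complements, coordinate projections, and intersections with coordinate hyperplanes. Every integer point of a coordinate projection of a regular space $L$ is the image of an integer point of $L$.

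\begin{theorem}[Chervet, Grappe, and Robert~\cite{CGR}]\label{thm:CGR}
A polyhedron is box-TDI if and only if $\lin F$ is regular for each of its faces $F$. A cone is box-TDI if and only if it is box-integer, and this property passes to the polar cone.
\end{theorem}

In particular, a pointed polyhedron is box-TDI if and only if its vertex normal cones are box-integer. The facets of a full-dimensional box-TDI polyhedron have $\{0,\pm1\}$ normals.

A \emph{cell} of a box-integer cone $C$ is a nonempty face of $C\cap B$, where $B$ is an integer box. Cells are integer box-TDI polytopes. An integer polytope $Q$ is \emph{spanning}~\cite{HKN} if the differences of its integer points generate the lattice of all integer vectors of $\lin Q$.

A \emph{minor} of a cone $C$ is obtained by a sequence of the following operations:
\begin{enumerate}[label=(M\arabic*),nosep]
\item pass to a face $F$;
\item pass to $C+\lin F$, which is the cone of feasible directions at a relative interior point of the face $F$;
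\item intersect with a hyperplane $x_i=0$ and discard the coordinate $i$;
\item project out a coordinate.
\end{enumerate}
In each case, the span of a face of the new cone is the span of a face of $C$, or a coordinate section or projection of such a span. Hence minors of box-integer cones are box-integer.

\section{Asymptotically Balanced Cones}\label{sec:cones}

Let $z$ be an integer vector of a cone $C$. A \emph{$k$-fold split} of $z$ is a list of integer vectors $z_1,\dots,z_{2k}\in C$ such that
\[
z_1+\dots+z_{2k}=kz\qquad\text{and}\qquad z_j\ge\lfloor z/2\rfloor\quad\text{for all }j.
\]
Every $z_j$ then agrees with $z/2$ in the coordinates where $z$ is even. The cone is \emph{balanced} if each of its integer vectors has a $1$-fold split. We call it \emph{asymptotically balanced} if each of them has a $k$-fold split for all sufficiently large $k$.

In a box-integer cone, $z/2$ is a rational convex combination of its roundings that lie in the cone. Thus $z$ always has a $k$-fold split for some $k$, and the issue is which $k$ occur.

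The passage between systems and cones follows the argument given for $k=1$ in~\cite{LP}.

\begin{proposition}\label{prop:translate}
Let $Ax\le b$, $x\ge0$ be a TDI system with $A$ integer that describes a nonempty polyhedron $P$.
\begin{enumerate}[label=(\alph*),nosep]
\item If every collection has a $k$-fold equitable subpartition for some odd $k$, then every integer vector of every vertex normal cone has a $k$-fold split for some odd $k$.
\item If all vertex normal cones are asymptotically balanced, then the system is asymptotically ESP.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $z\in N_P(v)$ be integer. An integer optimal dual solution gives a collection $\Lambda$ with $d_\Lambda\ge z$ and $b(\Lambda)=z^\top v$. A $k$-fold equitable subpartition of $\Lambda$ satisfies
\[
kz^\top v\ \ge\ \sum_j b(\Lambda_j)\ \ge\ \sum_j d_{\Lambda_j}^\top v\ \ge\ kz^\top v .
\]
So equality holds throughout. Hence each $d_{\Lambda_j}$ lies in $N_P(v)$, and $\sum_jd_{\Lambda_j}$ exceeds $kz$ only in coordinates $i$ with $v_i=0$. For such $i$ we have $-e_i\in N_P(v)$. We can therefore lower these entries, keeping them at least $\lfloor z_i/2\rfloor$, until the sum is $kz$.

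(b) Given $\Lambda$, let $v$ be a vertex that maximizes $d_\Lambda^\top x$, and let $z_1,\dots,z_{2k}$ be a $k$-fold split of $d_\Lambda$ in $N_P(v)$. By TDIness there are collections $\Lambda_j$ with $d_{\Lambda_j}\ge z_j$ and $b(\Lambda_j)=z_j^\top v$. They satisfy \eqref{E1}--\eqref{E3}, because $d_\Lambda^\top v\le b(\Lambda)$.
\end{proof}

We now define the obstructions. Let $d$ be odd, and write the points of $\R^{d+1}$ as $(y,t)$ with $y\in\R^d$. A \emph{parity cone} is a full-dimensional box-integer cone in $\R^{d+1}$ such that:
\begin{itemize}[nosep]
\item it is generated by vectors $(a,1)$, where each $a\in\{0,1\}^d$ is odd;
\item it contains $(\one,2)$;
\item each of its facets has a sign vector as a normal.
\end{itemize}
A cone has a \emph{parity minor} if one of its minors becomes a parity cone after permuting coordinates and changing their signs. The example of~\cite{LP} is the parity cone $\Gamma_4$ generated by $(1,0,0,1)$, $(0,1,0,1)$, $(0,0,1,1)$, and $(1,1,1,1)$.

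\begin{lemma}\label{lem:necessary}
Suppose that every integer vector of $C$ has a $k$-fold split for some odd $k$. Then $C$ is box-integer and has no parity minor. Moreover, if $C$ is balanced, so are its minors.
\end{lemma}
\begin{proof}
Let $F$ be a face of $C$, and let $w$ be a primitive integer vector of minimal support in $\lin F$. Choose an integer $u\in F$ such that $z=w+2u\in F$. The members $z_j$ of a split of $z$ lie in $F$. The vectors $w_j=z-2z_j$ lie in $\lin F$, sum to zero, have all entries at most $1$, and vanish outside the support of $w$. They are nonzero, being congruent to $w$ modulo $2$. So they are nonzero integer multiples of $w$, and multiples of both signs occur. Hence $w$ is a $\{0,\pm1\}$ vector, and $C$ is box-integer by Theorem~\ref{thm:CGR}.

The hypothesis passes to minors, with the same values of $k$. For (M1) and (M3), a split of a vector of the smaller cone stays in that cone. For (M2), split $z+2u$ for an integer $u\in F$ with $z+2u\in C$, and subtract $u$ from every part. For (M4), lift $z$ to an integer vector of $C$, which box-integrality allows, and project a split of the lift.

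Finally, in a $k$-fold split of $(\one,2)$ in a parity cone, every part has last entry $1$. So every part is a generator $(a,1)$. The sum of $2k$ odd vectors $a$ is even, while $k\one$ is odd when $k$ and $d$ are odd. Changing signs of coordinates does not affect this argument.
\end{proof}

\begin{lemma}\label{lem:sufficient}
Let $C$ be a box-integer cone whose cells are all spanning. Let $z\in C$ be integer and let $m\ge1$. For all sufficiently large $k$, the vector $kz$ is a sum of $km$ integer vectors of $C$ lying between $\lfloor z/m\rfloor$ and $\lceil z/m\rceil$.
\end{lemma}
\begin{proof}
Let $Q$ be the face of $C\cap\{\lfloor z/m\rfloor\le x\le\lceil z/m\rceil\}$ that has $z/m$ in its relative interior, and let $g_1,\dots,g_N$ be its integer points. Then $z=\sum\lambda_ig_i$ for positive rationals $\lambda_i$ of sum $m$. Since $Q$ is spanning and $z-mg_1\in\lin Q$, we also have $z=\sum\mu_ig_i$ for integers $\mu_i$ of sum $m$. Let $D$ be a common denominator of the $\lambda_i$, and write $k=qD+r$ with $0\le r<D$. Then $kz=\sum(qD\lambda_i+r\mu_i)g_i$. The coefficients are integers of sum $km$, and they are nonnegative when $q$ is large.
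\end{proof}

The following proposition links the two lemmas. It is the main step, and we prove it in the next section.

\begin{proposition}\label{prop:main}
Let $C$ be a box-integer cone. If some minor of $C$ has a cell that is not spanning, then $C$ has a parity minor.
\end{proposition}

\begin{theorem}\label{thm:cones}
For a cone $C$, the following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item $C$ is asymptotically balanced.
\item Every integer vector of $C$ has a $k$-fold split for some odd $k$.
\item $C$ is box-integer and has no parity minor.
\item $C$ is box-integer and all its cells are spanning.
\item $C$ is box-integer and, in each minor $K$, the $\{0,\pm1\}$ vectors of $K$ generate the lattice of integer vectors of $\lin K$.
\end{enumerate}
\end{theorem}
\begin{proof}
The implication (i)$\Rightarrow$(ii) is trivial. Lemma~\ref{lem:necessary} gives (ii)$\Rightarrow$(iii), Proposition~\ref{prop:main} gives (iii)$\Rightarrow$(iv), and Lemma~\ref{lem:sufficient} with $m=2$ gives (iv)$\Rightarrow$(i). Proposition~\ref{prop:main}, applied to the cell $K\cap\{-\one\le x\le\one\}$, also gives (iii)$\Rightarrow$(v). All $\{0,\pm1\}$ vectors of a parity cone are even, so (v)$\Rightarrow$(iii).
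\end{proof}

Condition (iv) parallels the result of~\cite{LP} that a cone is balanced exactly when its intersections with integer boxes have the integer decomposition property. Condition (v) shows that, asymptotically, only the box $\{-\one\le x\le\one\}$ in each minor matters. Combining Theorem~\ref{thm:cones} with Proposition~\ref{prop:translate}, we obtain the characterization for systems.

\begin{corollary}\label{cor:systems}
Let $Ax\le b$, $x\ge0$ be a TDI system with $A$ integer that describes a nonempty polyhedron $P$. The following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item The system is asymptotically ESP.
\item Every collection has a $k$-fold equitable subpartition for some odd $k$.
\item $P$ is box-TDI and no vertex normal cone of $P$ has a parity minor.
\end{enumerate}
\end{corollary}

\section{The Obstructions}\label{sec:obstructions}

In this section we prove Proposition~\ref{prop:main}. We first describe a smallest cell that is not spanning.

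\begin{lemma}\label{lem:parity}
Let $Q\subseteq\R^d$ be a full-dimensional integer polytope with $\{0,\pm1\}$ facet normals. Suppose that the facets of $Q$ are spanning and $Q$ is not. Then $d\ge2$, all facet normals are sign vectors, and all integer points of $Q$ have the same parity.
\end{lemma}
\begin{proof}
Points and integer segments are spanning, so $d\ge2$. Let $M$ be the lattice generated by the differences of the integer points of $Q$, and let $m\ge2$ be its index in $\Z^d$. For each facet normal $f$, the lattice $M$ contains every integer vector orthogonal to $f$. Therefore
\[
M=\{u\in\Z^d:f^\top u\equiv0\pmod m\}.
\]
In particular, $f_i=0$ if and only if $e_i\in M$. So all normals have the same support, which is $[d]$ because $Q$ is bounded. Take two nonparallel normals $f,f'$ and indices $i,j$ with $f_if_j\ne f'_if'_j$. Both $e_i+e_j$ and $e_i-e_j$ lie in $M$. Hence $2e_i\in M$, so $m=2$ and $M$ consists of the even vectors.
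\end{proof}

Such a cell may be cut out by fixing many coordinates at large values. We use the homogeneity of the cone to change one of these values by $1$ so that the cell flattens. Viewed from the flattened cell, the cone has a minor in which only one coordinate needs to be fixed.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $d$ be the least dimension of a nonspanning cell in a minor of $C$. Replace $C$ by a minor of least dimension among those having a nonspanning cell $Q$ of dimension $d$. Then
\begin{equation}\label{eq:minimal}
\text{every cell of dimension at most $d$ of a proper face of $C$ is spanning.}
\end{equation}
Some unit box meets $Q$ in a set of dimension $d$, and that set is again a nonspanning cell. So we may assume that $Q$ lies in a unit box.

\medskip\noindent\emph{Step 1: $Q$ is a whole slice of a full-dimensional cone.}
By~\eqref{eq:minimal}, $Q$ meets the relative interior of $C$. Thus $Q=C\cap B$, where $B$ is the smallest integer box containing $Q$, and $\aff Q=\lin C\cap\aff B$. The facets of $Q$ are spanning, by the choice of $d$. Suppose that one of them is defined by a bound of $B$ on $x_i$. Two integer points of $Q$ differ by exactly $1$ in the coordinate $i$. Their difference and the lattice of that facet generate all integer vectors of $\lin Q$, a contradiction. Hence $Q=C\cap\aff Q$.

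Let $X$ be a maximal set of coordinates that are constant on $B$ and linearly independent on $\lin C$. Extend it to a maximal set $X\cup Y$ of coordinates that are linearly independent on $\lin C$. Then $|Y|=d$. The projection onto $X\cup Y$ is an isomorphism on $\lin C$ and, by regularity, a bijection between integer points. We replace $C$ by its image.

Now $C$ is full-dimensional in $\R^d\times\R^X$. Write $C_\eta=\{y\in\R^d:(y,\eta)\in C\}$. We identify $Q$ with $C_\xi$, where $\xi$ is an integer vector. Since $Q$ is bounded, $C_0=\{0\}$ and every $C_\eta$ is bounded. In particular, $X\neq\emptyset$ and $\xi\ne0$.

By Lemma~\ref{lem:parity}, the facets of $Q$ are given by inequalities $s_f(y):=f^\top y-b_f\ge0$, where each $f$ is a sign vector. At an integer point $y\in\R^d$, all the slacks $s_f(y)$ have the same parity. At the integer points of $Q$ they are even.

\medskip\noindent\emph{Step 2: a neighbouring slice is flat and has the opposite parity.}
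On $Q$, the coordinate $y_1$ ranges over an interval $[\gamma,\gamma+1]$ with $\gamma$ integer. By linear programming duality there are nonnegative numbers $c_f^+$ and $c_f^-$ such that, identically in $y$,
\begin{equation}\label{eq:range}
y_1-\gamma=\sum_fc_f^+s_f(y),\qquad \gamma+1-y_1=\sum_fc_f^-s_f(y).
\end{equation}
Put $c_f=c_f^++c_f^-$. Adding the identities, and comparing the coefficients of $y_1$ in each of them, we get
\begin{equation}\label{eq:c}
\sum_fc_fs_f(y)=1\quad\text{for all }y,\qquad\qquad\sum_fc_f\ge2.
\end{equation}
Each facet of $Q$ comes from an inequality $f^\top y\ge\beta_f(\eta)$ that is valid for $C$, where $\beta_f$ is linear and $\beta_f(\xi)=b_f$. Let $\beta=\sum c_f\beta_f$. Setting $y=0$ in~\eqref{eq:c} gives $\beta(\xi)=-1$, so the linear form $\beta$ is not zero. After possibly changing the sign of a coordinate, there is therefore $h\in X$ such that $\xi'=\xi-e_h$ satisfies $\beta(\xi')>\beta(\xi)$. Define
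\[
Q'=C_{\xi'},\qquad W=\{(y,\theta):0\le\theta\le1,\ y\in C_{\xi'+\theta e_h}\}.
\]
Up to an integer translation and constant coordinates, $W$ is a cell of $C$. It has dimension $d+1$, because $Q$ meets the interior of $C$. Its vertices are integer, so $Q'$ is a nonempty integer polytope and $W$ is the convex hull of $Q'\times\{0\}$ and $Q\times\{1\}$.

Let $\varepsilon_f$ be the minimum of $s_f$ over $Q'$. It is an integer, and $\varepsilon_f\ge\beta_f(\xi')-\beta_f(\xi)$. Hence
\begin{equation}\label{eq:positive}
\sum_fc_f\varepsilon_f>0.
\end{equation}
We draw three conclusions.

First, by~\eqref{eq:range}, the range of $y_1$ on $Q'$ has length at most $1-\sum c_f\varepsilon_f<1$. Since $Q'$ is integer, $y_1$ is constant on $Q'$.

Second, the integer points of $Q'$ all have the same parity. Indeed, two such points $v,v'$ of different parities would satisfy $s_f(v)+s_f(v')\ge2\varepsilon_f+1$ for all $f$. Then \eqref{eq:c} and~\eqref{eq:positive} would give $2\ge2\sum c_f\varepsilon_f+\sum c_f>2$.

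Third, the inequality $s_f(y)\ge\varepsilon_f(1-\theta)$ is valid for $W$, and it is tight on a facet of $Q\times\{1\}$ and at a point of $Q'\times\{0\}$. So it defines a facet of $W$, with normal $(f,\varepsilon_f)$. As $W$ is box-TDI, $|\varepsilon_f|\le1$. By~\eqref{eq:positive}, some $\varepsilon_f$ equals $1$, so the slacks at the integer points of $Q'$ are odd. It follows that
\begin{equation}\label{eq:W}
\text{all integer points $(y,\theta)$ of $W$ have the same parity.}
\end{equation}

\medskip\noindent\emph{Step 3: $|X|=1$.}
Let $p$ be a relative interior point of $Q'$. Take the cone of feasible directions of $C$ at $(p,\xi')$ and set the coordinates in $X\setminus\{h\}$ to zero. The result is a minor $K\subseteq\R^{d+1}$. Its part with $\theta\ge0$ is the cone of feasible directions of $W$ at $(p,0)$. Therefore
\[
K_1:=\{y:(y,1)\in K\}=Q-p+\lin Q'.
\]
Let $y$ be an integer point of $K_1$. Since the first coordinate has the constant integer value $p_1$ on $Q'$, the number $\delta=y_1+p_1$ is $\gamma$ or $\gamma+1$. Let $W'$ be the convex hull of $Q'\times\{0\}$ and $\{g\in Q:g_1=\delta\}\times\{1\}$. This is a proper face of $W$, and $(y,1)\in\lin W'$. Its relative interior has $0<\theta<1$, so $W'$ lies in a proper face of $C$. By~\eqref{eq:minimal}, $W'$ is spanning. By~\eqref{eq:W}, the vector $(y,1)$ is even.

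Thus $K_1$ has dimension $d$ and all its integer points have the same parity. Intersecting it with a large box gives a nonspanning cell of $K$ of dimension $d$. By the choice of $C$, we have $d+|X|=\dim C\le\dim K\le d+1$. Hence $|X|=1$.

\medskip\noindent\emph{Step 4: $C$ is a parity cone.}
Call the coordinate of $X$ by the name $t$, and choose its sign so that $\xi>0$. The polytope $C_1$ is integer and $Q=\xi C_1$ lies in a unit box, so $\xi=1$. Also $C_{-1}=\emptyset$, since $C_1+C_{-1}\subseteq C_0=\{0\}$. Hence $C$ is generated by $Q\times\{1\}$.

The extreme rays of $C$ span regular lines, so the vertices of $Q$ are $\{0,\pm1\}$ vectors. After sign changes, $Q\subseteq[0,1]^d$. The facet normals $(f,-b_f)$ of $C$ are $\{0,\pm1\}$ vectors. The numbers $b_f$ have a common parity, and they are not all zero because $Q$ is bounded. So they are all $\pm1$. Thus the facet normals of $C$ are sign vectors and the vertices of $Q$ are odd.

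Finally, consider the cell $C\cap\{y_1=1,\ t=2\}$. It has dimension $d-1\ge1$, so it is spanning and $e_2$ is parallel to it. Hence it contains an odd integer vector $(y,2)$. No facet normal of $C$ vanishes on an odd vector, so $y$ is interior to $2Q\subseteq[0,2]^d$. This forces $y=\one$, and $d$ is odd.
\end{proof}

\section{A New Counterexample}\label{sec:new}

Let $\Gamma_6$ be the cone generated by the rows of
\[
R=\begin{pmatrix}
0&0&0&0&1&1\\
1&1&0&0&1&1\\
0&0&1&1&1&1\\
1&1&1&1&1&1\\
1&0&0&0&0&1\\
1&1&1&0&0&1\\
0&0&0&1&0&1\\
0&1&1&1&0&1
\end{pmatrix},
\]
with coordinates $(y_1,\dots,y_5,t)$. In this section, $z=(1,1,1,1,1,2)$. Put
\[
\varphi=(y_1-y_2,\ y_3-y_4,\ t-y_5),\qquad \psi=(y_2-y_3,\ y_1+y_4-t,\ y_5).
\]
On the first four rows, $\varphi$ vanishes and $\psi$ takes the four values $(\pm1,0,1)$, $(0,\pm1,1)$. On the last four rows, the roles of $\varphi$ and $\psi$ are exchanged. Hence $(\varphi,\psi)$ is a linear isomorphism that maps $\Gamma_6$ onto a product of two cones over squares:
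\begin{equation}\label{eq:gamma6}
\Gamma_6=\bigl\{|\varphi_1|+|\varphi_2|\le\varphi_3,\quad|\psi_1|+|\psi_2|\le\psi_3\bigr\}.
\end{equation}

\begin{proposition}\label{prop:gamma6}
$\Gamma_6$ is a parity cone.
\end{proposition}
\begin{proof}
The generators have the required form. By~\eqref{eq:gamma6}, the facet normals are sign vectors, and $z\in\Gamma_6$ because $\varphi(z)=\psi(z)=(0,0,1)$. It remains to show that the span of every face is regular.

The span of a face is cut out by two groups of forms, which together are linearly independent. The first group is empty or is one of
\[
\{\varphi_3\pm\varphi_1\pm\varphi_2\},\qquad\{\varphi_3\pm\varphi_1,\ \varphi_2\},\qquad\{\varphi_3\pm\varphi_2,\ \varphi_1\},\qquad\{\varphi_1,\varphi_2,\varphi_3\},
\]
with one choice of signs. The second group is built from $\psi$ in the same way. If a group is empty, the forms have disjoint supports and their matrix is TU. Otherwise each variable occurs in exactly one form of each group. The matrix is then a signed incidence matrix of a bipartite multigraph, whose nodes are the forms and whose edges are the variables. A nonzero maximal minor of such a matrix equals $\pm2^r$, where the chosen edges form $r$ components with one cycle each. So it suffices to show that there are no two node-disjoint cycles.

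This is clear if a group has a single form. Otherwise $y_1,\dots,y_4$ form a $4$-cycle. Every other cycle uses $t$ or $y_5$, so it passes through the node involving $\varphi_3$. Two disjoint cycles would therefore be the $4$-cycle and the cycle $\{t,y_5\}$. But $t$ meets the $4$-cycle at the node involving $\psi_2$.
\end{proof}

\begin{proposition}\label{prop:minimal}
Every integer vector $u\ne z$ of $\Gamma_6$ has a $1$-fold split. Every minor of $\Gamma_6$ other than $\Gamma_6$ itself is balanced.
\end{proposition}
\begin{proof}
Both $\varphi(u)$ and $\psi(u)$ have the parity of $u$. By~\eqref{eq:gamma6}, we can write $u=\epsilon z+u_1+u_2$. Here $\epsilon\in\{0,1\}$, $u_1$ is a sum of $n_1$ rows among the first four, and $u_2$ is a sum of $n_2$ rows among the last four, with repetitions allowed. We use induction on the last entry of $u$.

Suppose that a row $r$ occurs twice. If $u=z+2r$, then $z$ and $2r$ form a split. Otherwise, split $u-2r$ and add $r$ to both parts. In each square, the two diagonals have the same sum, so three distinct rows of one square can be replaced by three rows with a repetition. Hence we may assume that $n_1,n_2\le2$ and that the rows are distinct. It suffices to give signs to the summands so that their signed sum is a $\{0,\pm1\}$ vector.

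If $n_1=2$, we can give opposite signs to the two rows of $u_1$, using either diagonal when the rows form a diagonal. This produces one or both of the vectors $e_1+e_2$, $e_3+e_4$, each with a sign of our choice. Likewise, if $n_2=2$, we obtain one or both of $e_2+e_3$, $e_1-e_4$, each with a sign of our choice. The following cases cover all possibilities.
\begin{itemize}
\item $\epsilon=0$ and $n_1,n_2\le1$. Take $u_1-u_2$.
\item $\epsilon=1$ and $1\le n_1+n_2\le2$. Take $z-u_1-u_2$.
\item $\epsilon=0$ and $n_1=n_2=2$. If both pairs are diagonals, then $u=2z$. Otherwise at most three of the four vectors above occur. Their supports form paths, so the signs can be chosen to cancel wherever two supports meet.
\item $n_1=2$, and either $\epsilon=0$, $n_2\le1$ or $\epsilon=1$, $n_2\ge1$. Then $v=\epsilon z-u_2$ is a $\{0,\pm1\}$ vector with $v_1v_2\ge0$ and $v_3v_4\ge0$. Add $e_1+e_2$ and $e_3+e_4$, as required, with signs opposite to those of $v$.
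\item $n_2=2$, and either $\epsilon=0$, $n_1\le1$ or $\epsilon=1$, $n_1=1$. Let $v=u_1$ if $\epsilon=0$, and $v=z-u_1$ if $\epsilon=1$. This is a $0/1$ vector with $v_1=v_2$ and $v_3=v_4$. If $v_1=v_4=1$, take $v-u_2$. Otherwise, as required, subtract $e_2+e_3$, and sign $e_1-e_4$ so that its positive entry falls on a zero of $v$.
\end{itemize}

For the second statement, by Lemma~\ref{lem:necessary} it suffices to consider one operation that changes the cone. A proper face or a section $x_i=0$ does not contain $z$. For (M2) with $F\ne\{0\}$, the translate by twice an integer vector of $F$ can be chosen different from $z$. For (M4), if $z$ is an integer lift, then so is $z+e_i$, where $i$ is the projected coordinate.
\end{proof}

By Theorem~\ref{thm:CGR}, $\{x\ge0:Rx\le R\one\}$ is an integer box-TDI polytope, and its normal cone at $\one$ is $\Gamma_6$. So it has no ESP description~\cite{LP}, although every simplicial minor of that normal cone is balanced.

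\begin{theorem}\label{thm:small}
Up to permutations of coordinates, $\Gamma_4$ and $\Gamma_6$ are the only parity cones of dimension at most seven.
\end{theorem}
\begin{proof}
A parity cone has even dimension $d+1$ and at least $d+1$ generators. This excludes $d=1$, and for $d=3$ it forces $\Gamma_4$. Let $K$ be a parity cone with $d=5$. Call $S\subseteq[5]$ a \emph{member} if $(a,1)\in K$, where $a$ is the incidence vector of $S$. Every inner facet normal $f$ has $f^\top z\ge1$, since $z$ is odd. So $z$ is interior to $K$, and $z\pm e_i\in K$ for all $i\in[6]$. In particular, $[5]$ is a member.

Let $H$ be the graph on $[5]$ whose edges are the complements of the members of size three. Let $N$ be the set of those $j$ for which $\{j\}$ is not a member. We establish three facts.
\begin{enumerate}[label=(\arabic*)]
\item \emph{Each $i\in[5]$ has a nonneighbour in $N\setminus\{i\}$.} Write the valid inequality $y_i\ge0$ as a combination of facet normals $f$ with positive weights $c_f$. Then $\sum c_ff_i=1=\sum c_ff^\top z$, so each $f$ used has $f_i=1$ and $f^\top z=1$. One of them has $t$-coefficient $-1$. It is therefore $\sum_{l\ne j}y_l-y_j-t$ for some $j\ne i$. This form is negative on $\{j\}$, so $j\in N$. It vanishes on all members that avoid $i$, so $ij$ is not an edge.
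\item \emph{Each $H-i$ is a subgraph of a $4$-cycle.} Argue in the same way with $t-y_i\ge0$. We find a normal $f$ that vanishes on all members containing $i$, with $f_i=-1$, $t$-coefficient $1$, and $f^\top z=1$. Its other four entries are two $1$'s and two $-1$'s, and every edge of $H-i$ joins entries of opposite signs.
\item \emph{If $j\in N$, then $H-j$ has a perfect matching.} The vector $z+e_j$ is a combination of members containing $j$, with total weight $2$ and average size $3$. As $\{j\}$ is not a member, they all have size $3$. Their complements give a fractional perfect matching of the bipartite graph $H-j$.
\end{enumerate}
By (1), $|N|\ge2$, so $H$ has no isolated vertex by (3). By (2), $H$ has no triangle and has maximum degree at most $2$. If $H$ consists of an edge and a path on three vertices, then (3) shows that $N$ consists of the ends of that path, and the middle vertex violates (1). So $H$ is the path $1,2,3,4,5$ or the cycle on these vertices in this order.

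Some singleton other than $\{2\}$ and $\{4\}$ is a member. Otherwise every member would meet $\{2,4\}$, since $24$ is not an edge. The inequality $y_2+y_4\ge t$ would then be valid for $K$ and tight at the interior point $z$.

If $H$ is the cycle, (1) says that $[5]\setminus N$ is a stable set. After a rotation it lies in $\{2,4\}$, a contradiction. So $H$ is the path. By (3), $N\subseteq\{1,3,5\}$. By (1) for $i=2$ and $i=4$, both $5$ and $1$ lie in $N$. Hence $N=\{1,5\}$, and all members are determined. Listing the coordinates in the order $2,1,5,4,3$ gives the rows of $R$.
\end{proof}

\begin{corollary}
A feasible box-TDI system $Ax\le b$, $x\ge0$ with $A$ integer and at most seven variables is asymptotically ESP if and only if no vertex normal cone has $\Gamma_4$ or $\Gamma_6$ as a minor, up to permutations and sign changes of coordinates. Neither cone is a minor of the other.
\end{corollary}

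\section{Recognition}\label{sec:complexity}

Splitting a given vector is an existential problem, which is why only a $\Pi_2^p$ upper bound is known for ESP. For the asymptotic property, Lemma~\ref{lem:parity} provides a certificate of failure that linear programming can check.

\begin{theorem}\label{thm:conp}
Deciding whether a cone, given by a finite list of integer generators, is asymptotically balanced is co-NP-complete.
\end{theorem}
\begin{proof}
\emph{Membership.} We specify a face by the generators it contains. If $C$ is not box-integer, a certificate is a face $F$ together with a vector of minimal support in $\lin F$ that is not a multiple of a $\{0,\pm1\}$ vector.

The second type of certificate consists of a face $F$, a unit box $B$, a set $Y$ of coordinates, an element $i\in Y$, sign vectors $f,f'\in\R^Y$, and integers $b\equiv b'\pmod2$. For $Q=F\cap B$, we require that:
\begin{itemize}[nosep]
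\item $\aff Q$ projects bijectively onto $\R^Y$;
\item $f^\top x_Y=b$ at the points of $Q$ where $x_i$ is at its lower bound in $B$;
\item $f'^\top x_Y=b'$ at the points of $Q$ where $x_i$ is at its upper bound in $B$.
\end{itemize}
These conditions can be checked by linear programming. They imply that $x_Y$ has the same parity at all integer points of $Q$. So either $C$ is not box-integer, or $Q$ is a nonspanning cell. In both cases $C$ is not asymptotically balanced, by Theorem~\ref{thm:cones}.

Conversely, let $C$ be box-integer and not asymptotically balanced. Take a nonspanning cell $Q=F\cap B$ of least dimension, where $B$ is a unit box and $F$ and $B$ are minimal. Write a relative interior point of $Q$ as $p=\sum\lambda_jr_j$, where $r_j$ runs over the generators in $F$ and all $\lambda_j$ are positive. Let $u=\sum(\lceil\lambda_j\rceil-1)r_j$. The point $p-u$ is in the relative interiors of $F$ and $B-u$. So the cell $F\cap(B-u)$ is contained in $Q-u$ and has the same affine hull. It is thus nonspanning, and its box has polynomial encoding length. Replace $Q$ by this cell and project it bijectively onto a set $Y$ of coordinates. Lemma~\ref{lem:parity} applies. For any $i\in Y$, facets containing the two faces on which $x_i$ is extreme give $(f,b)$ and $(f',b')$.

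\emph{Hardness.} We adapt the classical reduction to paths with forbidden pairs~\cite{GMO}. Given a $3$-CNF formula, form a chain of blocks in which consecutive blocks share a terminal. Each block consists of internally disjoint paths of even length between its two terminals. Each variable has a block with one path per truth value, and each clause has a block with one path per literal. Add an edge between the first and last terminals. For each occurrence of a literal, \emph{pair} an edge of its path with an edge of the path of the truth value that falsifies it. Make the paths long enough for the pairs to be disjoint. An odd cycle consists of the added edge and one path from each block. So the formula is satisfiable if and only if some odd cycle contains no pair.

The cone $C$ has a coordinate for each vertex, and a \emph{tag} coordinate for each pair and for each unpaired edge. Its generators are the unit vectors of the vertices and, for each edge $vw$ with tag $\tau$, the vector $e_v+e_w\pm e_\tau$. The two edges of a pair receive opposite signs.

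Suppose that an odd cycle contains no pair. Consider the linear form that equals $1$ on the vertex coordinates, vanishes on the generators of the cycle, and equals $0$ on all other tags. It is positive on every other generator, so the generators of the cycle generate a face. Their matrix has a maximal minor $\pm2$ on the vertices and a maximal minor $\pm1$ on the tags. Hence $C$ is not box-integer.

Suppose that every odd cycle contains a pair, and let $z\in C$ be integer. The two generators of a pair add up to a sum of vertex unit vectors. So $z$ is a nonnegative combination of generators that uses no pair entirely. The edges used form a bipartite graph and have distinct tags, so the generators used form a TU matrix $M$. Then $z=M^\top\lambda$ for some integer $\lambda\ge0$. The TU system $0\le\mu\le\lambda$, $\lfloor z/2\rfloor\le M^\top\mu\le\lceil z/2\rceil$ is satisfied by $\lambda/2$, so it has an integer solution. Hence $C$ is balanced.
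\end{proof}

\section{Conclusions}\label{sec:conc}

We have characterized the box-TDI polyhedra whose integer TDI descriptions are asymptotically ESP. Every failure is witnessed by a parity cone, and hence by a minor whose $\{0,\pm1\}$ vectors miss half of the lattice. The example of Lancini and Pisanu is the smallest parity cone, and $\Gamma_6$ is the only other one up to dimension seven. We leave two questions open.

\begin{question}\label{q:exact}
Is every asymptotically balanced cone balanced?
\end{question}

A positive answer would turn Corollary~\ref{cor:systems} into a characterization of ESP itself. By Theorem~\ref{thm:conp}, it would also prove the conjecture of~\cite{LP} for cones given by generators.

\begin{question}
Is there a parity cone that has neither $\Gamma_4$ nor $\Gamma_6$ as a minor?
\end{question}

\end{document}
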